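# The True Error of Aggregated Bayesian Stopping for LLM Self-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Ma and Zhou (2026) sample an LLM until a posterior computed from the $L-1$ largest of $K$ answer counts gives the leading answer probability $1-\delta$ of being the mode. This posterior is calibrated at every fixed sample size. We ask how often the returned answer is actually wrong. With a known prior and $L\ge3$, the error is $O(K\delta)$. With $M\ge2$ candidate priors and fixed $3\le L\le K-2$, we prove that the worst-case error has exact order $\min\{1,M/\log^2(1/\delta)\}$, even though the Bayesian model is correctly specified. The rate comes from near-returns of a planar random walk. For $L=2$, two candidates can push the error arbitrarily close to $1-1/(K-1)$ at every $\delta$. We determine exactly when the error is polynomial in $\delta$, and show that a shrinking threshold restores the nominal level at no first-order sampling cost.

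## 1 Introduction

Self-consistency queries a large language model (LLM) repeatedly and reports its most frequent answer (Wang et al., 2023). Adaptive versions save queries by stopping when the mode appears settled (Aggarwal et al., 2023). Huang, Ma and Zhou (2026), hereafter HMZ, base this decision on a prior over the sorted answer probabilities. To avoid summing over all labelings of the $K$ answers, they condition only on the $L-1$ largest counts. They stop when this *$L$-aggregated posterior* reaches $1-\delta$, and they recommend $L=3$.

The theorems of HMZ concern the stopping time. On accuracy, they observe that the aggregated posterior is a conditional expectation of the exact one. This gives calibration at a fixed sample size. The rule, however, looks after every sample, and the information it conditions on at one time is not contained in the information it conditions on at the next. So what error probability does the threshold $1-\delta$ deliver?

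We answer this question in the setting most favorable to the rule, where the answer distribution really is drawn from the hyper-prior that the rule uses. Our contributions are as follows.

- **(i) A Sharp Error Rate.** For $3\le L\le K-2$ and $M\ge2$ candidate priors, the worst-case error has order $\min\{1,M/\log^2(1/\delta)\}$. The bounds match in both $M$ and $\delta$ (Theorem 4.1). This covers the recommended $L=3$ as soon as there are five answers.
- **(ii) A Classification of All Aggregation Levels.** For fixed $K\ge3$ and $M$, the worst-case error is bounded by a power of $\delta$ if and only if $M=1$ or $L\ge\max\{3,K-1\}$. For $L=2$ and $M\ge2$ it does not tend to zero at all (Theorems 3.1 and 4.2).
- **(iii) The Cost of a Repair.** In the regime of (i), a constant threshold guarantees a small error $\alpha$ only if $\log(1/\delta)$ is at least of order $\sqrt{M/\alpha}$. A threshold that shrinks with time avoids this cost (Section 5).

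The table collects the worst-case errors. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change between occurrences, and $\asymp$ means equality up to such constants.

| Aggregation level | Known prior ($M=1$) | Uncertain prior ($M\ge2$) |
|---|---|---|
| $L=2$ | $\le C\delta^{c}$ | $\ge 1-\frac1{K-1}$ |
| $3\le L\le K-2$ | $\le (K-1)\frac{\delta}{1-\delta}$ | $\asymp\min\{1,\ M/\log^2(1/\delta)\}$ |
| $3\le L=K-1$ | $\le (K-1)\frac{\delta}{1-\delta}$ | $\le CM\delta^{c}$ |
| $L=K$ | $\le\delta$ | $\le\delta$ |

### 1.1 Related Literature

Prior-free mode identification with error control was studied by Shah et al. (2020) and Jain et al. (2022). Anytime-valid certificates for LLM answers were developed by Cordero-Encinar and Duncan (2025), Ota et al. (2026), and Huang, Zhang, Ma, Zhou and Zhou (2026). Those procedures are built from confidence bounds or test martingales, and their guarantees do not cover the aggregated posterior. We know of no earlier error analysis of the HMZ rule.

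In sequential analysis, it is classical that thresholding a full posterior controls the Bayesian error (see Baum and Veeravalli, 1994). It is also classical that a sequence of summaries needs a compatibility condition across time, such as the transitivity of Bahadur (1954); see also Hall, Wijsman and Ghosh (1965). Hendriksen, de Heide and Grünwald (2021) and Choe and Ramdas (2024) study how optional stopping depends on the filtration. Closest in spirit is the preprint *Judging chains of thought before they end* (2026, Proposition 4.1). In a different model, it gives a numerical example where thresholding a summary-based posterior exceeds the nominal error. The possibility of some inflation is therefore known. Our contribution is its size for aggregated counts, where a dependence on $\delta$ that should be linear becomes inverse polylogarithmic. The lower bound uses a planar hitting estimate of Spitzer (1958).

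### 1.2 Organization

Section 2 sets up the model. Sections 3 and 4 treat known and uncertain priors, and Section 5 gives the repair. Appendix A proves the main results, using lemmas proved in Appendix B.

## 2 Error of Posterior-Threshold Stopping

### 2.1 Model Formulation

Fix $K\ge3$ and $2\le L\le K$. A *hyper-prior* consists of candidate probability vectors $\pi^m=(p_{1,m},\dots,p_{K,m})$, $m\in[M]$, with $p_{1,m}>p_{2,m}\ge\dots\ge p_{K,m}\ge0$, and positive weights $\lambda_m$ summing to one. One candidate is drawn according to $\lambda$, and the answers are then IID from it. Label 1 is always the mode, but the labels are hidden from the rule. We write $\mathbb P$ for this mixture and $\mathbb P_q$ for IID sampling from a vector $q$.

**Observation Model.** Let $X_n=(X_{n,1},\dots,X_{n,K})$ be the counts after $n$ samples, with sorted values $n_1\ge\dots\ge n_K$. We rank the labels by count, break ties uniformly at random, and call the first-ranked label $\hat a_n$. The aggregated state of HMZ is equivalent to
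$$\mathcal C_n^L=(n_1,\dots,n_{L-1},\bar n),\qquad \bar n=n-\sum_{i<L}n_i .$$
For a state $s$, whose entries determine $n$, put
$$f_q(s)=\mathbb P_q(\mathcal C_n^L=s,\ \hat a_n=1),\qquad g_q(s)=\mathbb P_q(\mathcal C_n^L=s,\ \hat a_n\ne1).$$

**Stopping Rule.** The $L$-aggregated posterior is $1-e(\mathcal C_n^L)$, where
$$e(s)=\frac{\sum_m\lambda_m\,g_{\pi^m}(s)}{\sum_m\lambda_m\,\big(f_{\pi^m}(s)+g_{\pi^m}(s)\big)} .$$
The tie weights in the formula of HMZ are exactly those of uniform tie-breaking. For $\delta\in(0,1/2)$, the rule stops at
$$\tau_\delta=\inf\{n\ge1: e(\mathcal C_n^L)\le\delta\}$$
and returns $\hat a_{\tau_\delta}$. We study its worst-case error
$$\mathcal E_{K,L,M}(\delta)=\sup\ \mathbb P(\hat a_{\tau_\delta}\ne1),$$
where the supremum is over hyper-priors with at most $M$ candidates. We abbreviate $\ell=\log(1/\delta)$ and $\delta'=\delta/(1-\delta)$.

### 2.2 Fixed-Time Calibration

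For each fixed $n$, the definition of $e$ gives
$$\mathbb P\big(e(\mathcal C_n^L)\le\delta,\ \hat a_n\ne1\big)\le\delta. \tag{1}$$
With $\gamma=\min_m(p_{1,m}-p_{2,m})^2/2$, Hoeffding's inequality gives
$$\mathbb E[e(\mathcal C_n^L)]=\mathbb P(\hat a_n\ne1)\le Ke^{-\gamma n}. \tag{2}$$
In particular, $\tau_\delta$ is finite almost surely.

For $L=K$, calibration survives stopping. Given $X_n=x$, all orderings of the samples are equally likely under every candidate, and permuting $x$ does not change the law of the sorted history. Hence $\mathbb P(\hat a_n\ne1\mid\mathcal C_1^K,\dots,\mathcal C_n^K)=e(\mathcal C_n^K)$. Summing over the events $\{\tau_\delta=n\}$ gives $\mathcal E_{K,K,M}(\delta)\le\delta$. This argument fails after aggregation.

**Example 2.1.** For $L=3$, the counts $(4,3,3,0)$ and $(4,3,2,1)$ both have state $(4,3,3)$. Only the second can follow the state $(4,2,3)$. Earlier states, and therefore the fact that the rule has not yet stopped, can carry information about the discarded counts.

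## 3 Error Guarantees under a Known Prior

With a single candidate, the loss of calibration is limited.

**Theorem 3.1 (Error with Known Prior).**

- For $L=2$, we have $\mathcal E_{K,2,1}(\delta)\le C\delta^c$.
- For $L=3,\dots,K$, we have $\mathcal E_{K,L,1}(\delta)\le(K-1)\,\delta/(1-\delta)$.

**Remark 3.2.** For $L\ge3$, the rule cannot stop before the lead $n_1-n_2$ reaches a level determined by the prior. It thus inherits the gambler's-ruin guarantee of the classical rule that waits for a fixed lead (see Alam, 1971). With several candidates, the required lead depends on which candidate the posterior favors. The next section shows that the aggregated state can strongly favor the wrong one.

## 4 Error Guarantees with Uncertain Prior

### 4.1 The Sharp Rate

**Theorem 4.1 (Worst-Case Error with Uncertain Prior).** Let $3\le L\le K-2$. For all $M\ge2$ and $\delta\in(0,1/2)$,
$$c\,\min\Big\{1,\frac{M}{\log^2(1/\delta)}\Big\}\ \le\ \mathcal E_{K,L,M}(\delta)\ \le\ C\,\min\Big\{1,\frac{M}{\log^2(1/\delta)}\Big\}.$$
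Moreover, $\lim_{M\to\infty}\mathcal E_{K,L,M}(\delta)\ge L/(L+1)$ for every $\delta$. Both lower bounds hold even if the weights are uniform and every candidate has positive, distinct entries.

**Remark 4.2.** To see where the rate comes from, take $L=3$ and $K=5$. Suppose the truth is nearly uniform on four answers, and consider times $n\approx N$. The slack $2n_2-\bar n$ equals $(n_2-n_3)+(n_2-n_4)$. It is below $\epsilon\sqrt N$ only if three counts nearly coincide, so the likelihood of such a state is depressed by a factor $\epsilon$.

Now add a rival candidate with a rare fifth answer. It explains the same state without any coincidence, so it dominates the posterior when $\epsilon$ is small.

For the rival to certify an ordinary lead of size $\sqrt N$, its mode needs an advantage of order $\ell/\sqrt N$. This costs it a likelihood factor $e^{-O(\ell^2)}$, so we need $\log(1/\epsilon)\asymp\ell^2$. At a fixed time such a near-coincidence is extremely rare. But the differences of three counts form a *planar* walk, which comes within $\epsilon\sqrt N$ of the origin at some time in $[N,2N]$ with probability of order $1/\log(1/\epsilon)$. Each rival supplies one such opportunity, giving $M/\ell^2$ in total.

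### 4.2 The Extreme Aggregation Levels

**Theorem 4.3 (Coarsest and Finest Aggregation).** For all $M\ge2$ and $\delta\in(0,1/2)$:

- For $L=2$, we have $\mathcal E_{K,2,M}(\delta)\ge1-\frac1{K-1}$.
- For $3\le L=K-1$, we have $\mathcal E_{K,L,M}(\delta)\le CM\delta^c$.

**Remark 4.4.** A uniformly random guess has error $1-1/K$, so in the worst case $L=2$ is barely better than guessing. The second part shows that the condition $L\le K-2$ in Theorem 4.1 is exact. Merging two counts preserves a polynomial guarantee, and merging three destroys it.

**Remark 4.5.** The effect is invisible when $\delta\to0$ with the hyper-prior fixed. By (1), (2) and Markov's inequality, the error is at most $N\delta+Ke^{-\gamma N}/\delta$ for every integer $N$. It is therefore at most $\delta\,(2+\gamma^{-1}\log(K/\delta^2))$. Our lower bounds use very small gaps and very long runs. They do not contradict the stopping-time theorems of HMZ, or their experiments, whose real-data runs are capped at 100 samples.

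## 5 Restoring the Nominal Level

By Theorem 4.1, guaranteeing a small error $\alpha$ merely by lowering $\delta$ requires $\log(1/\delta)\ge c\sqrt{M/\alpha}$. The stopping time grows linearly in $\log(1/\delta)$, so this replaces a logarithmic cost in $1/\alpha$ by a polynomial one. For $L=2$, no constant threshold works. The standard remedy of spreading the error budget over time is much cheaper.

**Proposition 5.1.** Let $\tau'_\delta=\inf\{n\ge1:e(\mathcal C_n^L)\le\delta/(n(n+1))\}$. For every $L$ and every hyper-prior, $\mathbb P(\hat a_{\tau'_\delta}\ne1)\le\delta$. If $\mathbb E_{\pi^m}[\tau_\delta]/\log(1/\delta)$ converges as $\delta\to0$, then $\mathbb E_{\pi^m}[\tau'_\delta]/\log(1/\delta)$ has the same limit.

## 6 Conclusion

Aggregation preserves calibration at fixed times, but can lose most of it at the stopping time. With a known prior, $L=3$ has error $O(K\delta)$. With two candidate priors and at least five answers, its worst-case error has order $1/\log^2(1/\delta)$, and with many candidates it comes arbitrarily close to $3/4$ or exceeds it.

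Three questions remain. (i) We have not optimized the dependence on $K$. (ii) We do not identify the best exponents in the two bounds of the form $\delta^c$. (iii) Under a cap of $N$ samples, (1) bounds the probability of a false certificate by $N\delta$, and the sharp dependence on $N$ is open.

## A Appendix: Proof of Main Results

We use some standard facts. Let $x$ be a vector of at most $K$ nonnegative integers with sum $n\ge1$. Its multinomial probability under $q$ equals $\beta(x)e^{-D(x,q)}$, where
$$D(x,q)=\sum_jx_j\log\frac{x_j}{nq_j},\qquad \beta(x)=\frac{n!}{\prod_jx_j!}\prod_j\Big(\frac{x_j}{n}\Big)^{x_j},$$
with $0^0=1$. Stirling's formula, Pinsker's inequality and $\log t\le t-1$ give
$$\beta(x)\asymp\frac{\sqrt{n+1}}{\prod_j\sqrt{x_j+1}},\qquad \frac{\|x-nq\|_1^2}{2n}\le D(x,q)\le\sum_j\frac{(x_j-nq_j)^2}{nq_j}. \tag{3}$$
Also $D(x,q)=\sum_j\phi(x_j,nq_j)$, where $\phi(x,\nu)=x\log(x/\nu)-x+\nu\ge0$.

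Sample means form a reverse martingale. By Doob's inequality, the Chernoff and Hoeffding bounds at time $N$ therefore hold simultaneously for all $n\ge N$. In particular, $\mathbb P_q(\exists n\ge N:\phi(X_{n,j}/n,q_j)\ge t)\le2e^{-Nt}$. Taking $t=v/(2KN)$ and a union bound over $j$ yields
$$\mathbb P_q\Big(\max_{N\le n\le2N}D(X_n,q)\ge v\Big)\le2Ke^{-v/(2K)}. \tag{4}$$

### Proof of Theorem 3.1

**For the case of $L\ge3$.** We use the following lemma, proved in Appendix B.

**Lemma A.1.** Let $L\ge3$, let $r$ be a candidate, and let $s$ be a state with lead $d=n_1-n_2$. With $\Delta=r_1-r_2$,
$$g_r(s)\ge\frac{f_r(s)}{K-1}\sum_{j\ge2}\Big(\frac{r_j}{r_1}\Big)^d,\qquad f_r(s)\le C\beta(s)\exp\Big(\frac{d^2}{2n}-\frac{n\Delta^2}{4}\Big).$$

Let $p$ be the prior. At stopping we have $g_p\le\delta'f_p$, so $\sum_{j\ge2}(p_j/p_1)^d\le(K-1)\delta'$. Let $d_0\ge1$ be the least integer satisfying this inequality. Returning $j\ne1$ requires $X_{n,j}-X_{n,1}\ge d_0$ for some $n$. By gambler's ruin, this has probability $(p_j/p_1)^{d_0}$. Summing over $j$ gives the bound.

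**For the case of $L=2$.** We may assume $\delta$ is small. By (1), errors at times $n\le\delta^{-1/2}$ have total probability at most $\sqrt\delta$.

Fix $i\ne1$ with $p_i>0$ and put $\theta=\log(p_1/p_i)$. Suppose the rule returns $i$ in state $s=(b,n-b)$ with $n>\delta^{-1/2}$. Exchanging labels $1$ and $i$ gives
$$\frac1{\delta'}\le\frac{f_p(s)}{\mathbb P_p(\mathcal C_n^2=s,\ \hat a_n=i)}=\mathbb E_p\big[e^{\theta(b-X_{n,1})}\ \big|\ \mathcal C_n^2=s,\ \hat a_n=i\big]. \tag{5}$$
Given $X_{n,i}=b$, the count $X_{n,1}$ is distributed as $B\sim\mathrm{Bin}(n-b,\,p_1/(1-p_i))$. Conditioning further on $\hat a_n=i$ restricts it to values $j\le b$ and reweights $j$ by a factor in $[w(j)/K,\,w(j)]$. Here $w(j)$ is the conditional probability that the other $K-2$ counts are at most $b$, which is nondecreasing in $j$. By Chebyshev's association inequality, the right side of (5) is at most $KG(b)$, where
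$$G(k)=\mathbb E[e^{\theta(k-B)}\mid B\le k].$$

The distribution function $F$ of $B$ is log-concave. Hence $F(k-j)/F(k)$ is nondecreasing in $k$ for each $j\ge0$, and so is $G$. Since $F(\lceil\mathbb EB\rceil)\ge1/2$, evaluating $G$ at $\max\{b,\lceil\mathbb EB\rceil\}$ and using Hoeffding's lemma gives
$$G(b)\le2\max\{\Lambda_n,\ e^{\theta+\theta^2n/8}\},\qquad \Lambda_n=\Big(\frac{p_1}{p_i}\Big)^{X_{n,i}}\Big(\frac{1-p_1}{1-p_i}\Big)^{n-X_{n,i}}.$$

The mean-one martingale $\Lambda_n$ ever reaches $1/(2K\delta')$ with probability at most $2K\delta'$. If it does not, then $\theta+\theta^2n/8\ge\ell-C$. Together with $n>\delta^{-1/2}$, this forces $n\ge\ell/\bar\theta^2$, where $\bar\theta=\min\{\theta,1\}$. Since $p_1-p_i\ge\bar\theta/(2K)$, the time-uniform Hoeffding bound shows that $X_{n,i}\ge X_{n,1}$ at some such time with probability at most $e^{-\ell/(8K^2)}$. Summing over $i$ finishes the proof. ∎

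### Proof of Theorem 4.1

**Lower bound.** Put $J=L+1\le K-1$ and $\mu=2\log(4K/\delta)$. Let $u$ be uniform on the labels $1,\dots,J$. For each integer $N$, define the candidate
$$r^N\ \propto\ \Big(1+\frac{\mu}{\sqrt N},\ \underbrace{1,\dots,1}_{J-1},\ \frac1{\sqrt N},\ 0,\dots,0\Big).$$
Then $r^N_1>1/J$, and $r^N\to u$ as $N\to\infty$. For fixed $\epsilon\in(0,1/2]$, call a state *$N$-tight* if
$$N\le n\le2N,\qquad \max_{i<L}\Big|n_i-\frac nJ\Big|\le5\sqrt N,\qquad n_1-n_2\ge\sqrt N,\qquad 0\le2n_{L-1}-\bar n\le\epsilon\sqrt N .$$
Write $\kappa_N=N^{1-J/2}$. We need two lemmas, both proved in Appendix B.

**Lemma A.2.** Fix $\delta$ and $\epsilon$. For all sufficiently large $N$, every $N$-tight state $s$ satisfies
$$\mathbb P_u(\mathcal C_n^L=s)\le C\epsilon\kappa_N,\qquad f_{r^N}(s)\ge e^{-C\mu^2}\kappa_N,\qquad g_{r^N}(s)\le\frac\delta4\,f_{r^N}(s).$$

**Lemma A.3.** Fix $\epsilon$ and an integer $H\ge0$. For all sufficiently large $N$, under $\mathbb P_u$ and conditionally on any values of the first $H$ samples, an $N$-tight state is visited with probability at least $c/\log(1/\epsilon)$.

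Set $\epsilon=\delta e^{-C_1\mu^2}/M$, with $C_1$ large in terms of $K$. We use uniform weights on the candidates $\pi^k=r^{N_k}$, $k\in[M]$. Put $N_0=0$. Recursively choose $N_k>2N_{k-1}$ so large that both lemmas apply with $H=2N_{k-1}$ and, for $k\ge2$, the following also hold.

- (a) For each $m<k$, every $N_k$-tight state has $\mathbb P_{\pi^m}$-probability at most $\epsilon\kappa_{N_k}$.
- (b) The laws of the first $2N_{k-1}$ samples under $\pi^k$ and under $u$ are within $\min\{\eta,\epsilon\kappa_{N_{k-1}}\}$ in total variation, where $\eta>0$ is an arbitrary tolerance.

Condition (a) is attainable because a tight state forces $X_{n,1}\le n/J+5\sqrt{N_k}$. As $p_{1,m}>1/J$, this has probability exponentially small in $N_k$. Condition (b) is attainable because $r^N\to u$.

Let $s$ be $N_k$-tight. Every candidate other than $\pi^k$ gives $s$ probability at most $C\epsilon\kappa_{N_k}$. For earlier candidates this is (a). For later ones it follows from (b) and Lemma A.2, since $\kappa_N$ is decreasing. Therefore
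$$e(s)\le\frac{g_{\pi^k}(s)+CM\epsilon\kappa_{N_k}}{f_{\pi^k}(s)}\le\frac\delta4+CM\epsilon\,e^{C\mu^2}\le\frac\delta2 . \tag{6}$$
So the rule stops no later than its first visit to an $N_k$-tight state, for any $k$.

Run this rule on data from $u$. By Lemma A.3, it stops by time $2N_{m-1}$ with probability at least $1-(1-h)^{m-1}$, where
$$h=\frac{c}{\log(1/\epsilon)}\ge\frac{c}{\ell^2+\log M}.$$
By symmetry, its output is uniform on $[J]$ given the stopping time. Transferring from $u$ to $\pi^m$ by (b), we obtain
$$\mathbb P(\hat a_{\tau_\delta}\ne1)\ \ge\ \frac L{L+1}\cdot\frac1M\sum_{m=1}^M\big(1-(1-h)^{m-1}\big)-\eta .$$
For $M\ge2$, the average is at least $c\min\{1,Mh\}\ge c\min\{1,M/\ell^2\}$. It is also at least $1-1/(Mh)$, which tends to one as $M\to\infty$. Letting $\eta\to0$ proves both lower bounds.

The argument involves finitely many states, and (6) has slack. It therefore survives sufficiently small perturbations of the candidates, which can make their entries positive and distinct.

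**Upper bound.** Say that a count vector $x$ has an *$\epsilon$-collision* if there are distinct labels $i,j,k$ with
$$x_i\ge\epsilon^{-2}\qquad\text{and}\qquad x_j,x_k\in[x_i-\epsilon\sqrt{x_i},\ x_i].$$
The next two lemmas, proved in Appendix B, say that an unusually small likelihood requires a large deviation or a collision, and that collisions are rare under every distribution.

**Lemma A.4.** Let $L<K$ and $\epsilon\in(0,1)$. Let $x$ be a count vector with state $s$ whose largest entry is unique and is not at label 1. If $x$ has no $\epsilon$-collision, then $g_q(s)\ge c\,\epsilon^K\beta(s)e^{-4D(x,q)}$ for every $q$.

**Lemma A.5.** For every probability vector $q$, integer $N\ge1$ and $\epsilon\in(0,1)$,
$$\mathbb P_q\big(X_n\text{ has an }\epsilon\text{-collision for some }n\in[N,2N]\big)\le\frac C{\log(1/\epsilon)} .$$

We may assume that $\delta$ is small in terms of $K$ and that $M\le\delta^{-1/8}$, since otherwise the bound is trivial. By (1), errors at times $n\le\delta^{-1/2}$ contribute at most $\sqrt\delta$. True candidates of weight below $\sqrt\delta$ contribute at most $M\sqrt\delta$. So fix a true candidate $q$ of weight at least $\sqrt\delta$. Cover the remaining times by windows $[N,2N]$, where $N\ge\delta^{-1/2}/2$ is a power of two.

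*Step 1: consequences of an error.* Suppose the rule stops and errs at time $n\in[N,2N]$, in a state $s$ with lead $d$. Let $r=\pi^k$ maximize $\lambda_kf_{\pi^k}(s)$. Then $f_r(s)>0$, and $\lambda_mg_{\pi^m}(s)\le M\delta'\lambda_kf_r(s)$ for every $m$. Applying this to $r$ and to $q$ gives
$$g_r(s)\le M\delta'f_r(s),\qquad g_q(s)\le2\delta^{3/8}f_r(s). \tag{7}$$
We fix $r$ and take a union bound over its $M$ values at the end. Put
$$\Delta=r_1-r_2,\qquad \xi=N\Delta^2,\qquad v=\frac{\xi+\ell}4,\qquad \epsilon=e^{-v/(2K)} .$$

Lemma A.1 and the first part of (7) give $(r_2/r_1)^d\le KM\delta'\le\sqrt\delta$. In particular $d\ge1$. If $\xi<\ell^2$, then $N\ge\delta^{-1/2}/2$ forces $\Delta\le1/(2K)$. In that case $r_2\ge1/(2K)$ and $\log(r_1/r_2)\le2K\Delta$. Thus, when $\xi<\ell^2$,
$$X_{n,i}-X_{n,1}\ge d_0:=\frac{\ell}{4K\Delta}\quad\text{for some }i\ne1. \tag{8}$$

Write $D_n=D(X_n,q)$. A wrong label leads by $d$ while $q_1$ is maximal, so $\|X_n-nq\|_1\ge d$. By (3), $D_n\ge d^2/(2n)$. If $X_n$ has no $\epsilon$-collision, then Lemmas A.1 and A.4 and the second part of (7) give
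$$c\,\epsilon^Ke^{-4D_n}\le C\delta^{3/8}e^{D_n-\xi/4}. \tag{9}$$
For small $\delta$, this implies $5D_n\ge v-K\log(1/\epsilon)=v/2$. Hence at time $n$, either $D_n\ge v/10$ or $X_n$ has an $\epsilon$-collision.

*Step 2: a change of measure.* For any set $S$ of count vectors, we claim
$$\mathbb P_q\big(\exists n\in[N,2N]:X_n\in S\text{ and (8) holds}\big)\le Ke^{-c\ell^2/\xi}\,\sup_{q'}\mathbb P_{q'}\big(\exists n\in[N,2N]:X_n\in S\big). \tag{10}$$
Fix the label $i$ in (8) and put $t=d_0/(2N)$. Obtain $q'$ by multiplying $q_i$ by $e^t$ and $q_1$ by $e^{-t}$, then normalizing. Since $q_i\le q_1$, the normalizer is at most $\cosh t\le e^{t^2/2}$. At the first time the event in (10) occurs with label $i$,
$$\frac{d\mathbb P_q}{d\mathbb P_{q'}}\le e^{Nt^2-td_0}=e^{-\ell^2/(64K^2\xi)} .$$
Summing over $i$ proves (10).

*Step 3: summing over windows.* The value of $\xi$ doubles from each window to the next.

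Consider first errors with $D_n\ge v/10$. By (4), their probability in one window is at most $Ce^{-c(\xi+\ell)}$. If $\xi<\ell^2$, it is also at most $Ke^{-c\ell^2/\xi}$ by (10). Taking the geometric mean bounds it in that case by $C\delta^ce^{-c\ell^2/\xi}$. The sum over all windows is at most $C\delta^c$.

For errors with an $\epsilon$-collision, note that $\log(1/\epsilon)\ge c\,\xi$. Lemma A.5 and (10) bound their total probability by
$$\sum_{\xi\ge\ell^2}\frac C\xi+\sum_{\xi<\ell^2}\frac C\xi\,e^{-c\ell^2/\xi}\ \le\ \frac C{\ell^2}.$$

Summing over $r$ and averaging over $q$, the error is at most $(M+1)\sqrt\delta+CM\delta^c+CM/\ell^2\le CM/\ell^2$. ∎

### Proof of Theorem 4.3

**For the case of $L=2$.** Fix $a\in(\frac1K,\frac1{K-1})$ and a small $\eta>0$. Let
$$q=\big(a,\dots,a,\ 1-(K-1)a\big),\qquad r=\Big(a,\ \frac{1-a}{K-1},\dots,\frac{1-a}{K-1}\Big).$$
All entries not written as $a$ are strictly smaller than $a$. Choose $A>0$ with $Ke^{-2A^2}\le\eta\delta/4$. Call a state $s=(b,n-b)$ *low* if $A<(an-b)/\sqrt n<A+1$.

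Let $\sigma=\mathbb P(\mathrm{Bin}(n,a)=b)$. Uniformly over low states, $\sigma\sqrt n$ stays bounded away from zero as $n\to\infty$. A label of probability below $a$ reaches count $b$ only with exponentially small probability. Hence
$$f_r(s)=(1-o(1))\,\sigma,\qquad g_r(s)=o(\sigma).$$
Under $q$, suppose one of the $K-1\ge2$ tied labels has count $b$. Another tied label then has a binomial count with mean $(n-b)a/(1-a)\ge an$. By Hoeffding's inequality, this count is at most $b$ with probability at most $e^{-2A^2}$. Thus $\mathbb P_q(\mathcal C_n^2=s)\le(Ke^{-2A^2}+o(1))\,\sigma$. So there is $n_0$ such that every low state with $n\ge n_0$ satisfies
$$\frac{\mathbb P_q(\mathcal C_n^2=s)+g_r(s)}{\eta\,f_r(s)}\le\frac\delta2 . \tag{11}$$

Under $q$, the first $K-1$ counts have a nondegenerate Gaussian limit. The probability that the state at time $n$ is low therefore tends to a positive constant. So low states occur infinitely often with positive probability, and hence almost surely by the Hewitt–Savage zero-one law. Choose $H$ such that a low state occurs during $[n_0,H]$ with probability at least $1-\eta$.

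Now take a candidate $\tilde q$ with a unique mode, close enough to $q$ that two things hold. First, (11) remains true up to time $H$ with $\tilde q$ in place of $q$ and $\delta$ in place of $\delta/2$. Second, the laws of the first $H$ samples under $q$ and $\tilde q$ are within $\eta$ in total variation.

Give $\tilde q$ weight $1-\eta$ and $r$ weight $\eta$. The resulting rule has $e(s)\le\delta$ at every low state in $[n_0,H]$. On data from $q$, it stops by time $H$ with probability at least $1-\eta$. By symmetry, it returns label 1 with probability at most $1/(K-1)$. Its Bayesian error is therefore at least $(1-\eta)\big(1-\frac1{K-1}-2\eta\big)$. Let $\eta\to0$.

**For the case of $3\le L=K-1$.** We follow the upper bound of Theorem 4.1, replacing Lemma A.4 by the following lemma.

**Lemma A.6.** Let $3\le L=K-1$. Let $x$ be a count vector with state $s$ and lead $d\ge1$ whose largest entry is not at label 1. There is $h=h(x)>0$ such that, for all candidates $q$ and $r$,
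$$g_q(s)\ge c\,h\,\beta(s)e^{-4D(x,q)},\qquad f_r(s)\le C\,h\,\beta(s)\exp\Big(\frac{d^2}{2n}-\frac{n(r_1-r_2)^2}4\Big).$$

The factor $h$ cancels in (7), so (9) holds whether or not there is a collision. Every error considered in Step 1 then has $D_n\ge v/10$. By Step 3, the total error is at most $(M+1)\sqrt\delta+CM\delta^c$. If $M>\delta^{-1/8}$, the claim is trivial once $c\le1/8$. ∎

### Proof of Proposition 5.1

By (1), the error is at most $\sum_{n\ge1}\delta/(n(n+1))=\delta$.

Put $N=\lceil\ell^2\rceil$ and $\tilde\delta=\delta/(N(N+1))$. On every path, $\tau_\delta\le\tau'_\delta$ and $\min\{\tau'_\delta,N\}\le\tau_{\tilde\delta}$. By (2) and Markov's inequality,
$$\mathbb E_{\pi^m}\big[(\tau'_\delta-N)^+\big]\le\sum_{n\ge N}\frac{Kn(n+1)e^{-\gamma n}}{\lambda_m\delta}\longrightarrow0\qquad(\delta\to0).$$
Since $\log(1/\tilde\delta)/\ell\to1$, the two limits agree. ∎

## B Appendix: Proof of Auxiliary Results

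**Proof of Lemma A.1.** For $j\ge2$, let $f_j$ be the $\mathbb P_r$-probability of state $s$ with label 1 ranked first and label $j$ second. Then $f_r(s)=\sum_{j\ge2}f_j$.

Let $2\le j<j'$. In an outcome where $j'$ is second, exchanging $j$ and $j'$ moves the larger count to the likelier label. Hence $f_2\ge\dots\ge f_K$. Exchanging labels $1$ and $j$ gives $g_r(s)\ge\sum_{j\ge2}(r_j/r_1)^df_j$. Chebyshev's sum inequality now gives the first claim.

For the second claim, $f_r(s)\le(K-1)f_2$. We bound $f_2$ by summing over the at most $K!$ ordered choices $I=(1,2,\dots)$ of the $L-1$ tracked labels. The probability that these labels have counts $n_1,\dots,n_{L-1}$ is $\beta(s)e^{-D(s,r_I)}$, where $r_I$ lists their probabilities followed by the remaining mass. By (3),
$$D(s,r_I)\ge\frac{(n\Delta-d)^2}{2n}\ge\frac{n\Delta^2}4-\frac{d^2}{2n}. \qquad ∎$$

**Proof of Lemma A.2.** Under $u$, only two untracked labels can appear. They have sum $\bar n$ and are each at most $n_{L-1}$. So at most $J!\,(\epsilon\sqrt N+1)$ count vectors have state $s$. Their $J$ entries are all $n/J+O(\sqrt N)$, so by (3) each has probability at most $CN^{-(J-1)/2}$. This proves the first bound.

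Under $r^N$, the count $w$ of label $J+1$ is binomial with mean $(1+o(1))\,n/(J\sqrt N)$. For large $N$, it lies in $[\sqrt N/(2J),\sqrt N]$ with probability at least $1/2$. Given such a $w$, the first $J$ counts are multinomial with $n-w$ trials and probabilities $1/J+O(\mu/\sqrt N)$. Consider the vectors
$$(n_1,\dots,n_{L-1},y,y')\qquad\text{with}\quad y+y'=\bar n-w,\quad y,y'\le n_{L-1}.$$
There are $2n_{L-1}-\bar n+w+1\ge\sqrt N/(2J)$ of them. Each yields state $s$ with leader 1. Their entries are all $n/J+O(\sqrt N)$, so by (3) each has conditional probability at least $cN^{-(J-1)/2}e^{-C\mu^2}$. Since $\mu\ge1$, the second bound follows.

Finally, suppose a label $i\ne1$ leads in state $s$. Exchanging $i$ and $1$ multiplies the probability by at least $(1+\mu/\sqrt N)^{\sqrt N}$. For $N\ge\mu^2$, this is at least $e^{\mu/2}=4K/\delta$. Summing over $i$ gives the third bound. ∎

**Proof of Lemma A.3.** Consider the first $J$ coordinates. By Donsker's theorem, $(X_{\lfloor Nt\rfloor}-\lfloor Nt\rfloor u)/\sqrt N$ converges to an isotropic Brownian motion $W$ in the hyperplane $\{w\in\mathbb R^J:\sum_jw_j=0\}$. The same holds conditionally on each of the finitely many histories of length $H$.

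Write $W=U+V$, where $V$ is the orthogonal projection onto the plane of sum-zero vectors supported on the last three coordinates. Then $U$ and $V$ are independent Brownian motions. The process $U$ is nondegenerate in the space of sum-zero vectors whose last three coordinates are equal.

Let $w^*$ be the vector $(4,2,\dots,2,0,0,0)$, with $J-4$ twos, after subtracting its mean from every entry. With probability at least $c$,
$$\|U(t)-w^*\|_\infty<1/4\quad\text{for all }t\in[1,2].$$
For a standard planar Brownian motion $B$ started at the origin and $0<t_1<t_2$, Spitzer (1958) shows that
$$\lim_{\rho\to0}\ \log(1/\rho)\ \mathbb P\Big(\min_{t_1\le t\le t_2}|B(t)|\le\rho\Big)=\tfrac12\log(t_2/t_1).$$
Hence, independently of $U$, we have $\|V(t)\|_\infty<\epsilon/4$ for some $t\in(1,2)$ with probability at least $c/\log(1/\epsilon)$.

At such a time, $\|W(t)\|_\infty<5$, and the first coordinate exceeds every other by more than 1. The last three coordinates are the three smallest, and they differ pairwise by less than $\epsilon/2$. Since $L-1=J-2$, the slack is
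$$2n_{L-1}-\bar n=(n_{J-2}-n_{J-1})+(n_{J-2}-n_J).$$
So these strict inequalities, applied to the rescaled counts, imply that the state is $N$-tight. The portmanteau theorem transfers the probability bound to all large $N$, with $c$ halved. ∎

**Proof of Lemma A.4.** We may assume $D(x,q)<\infty$. We first show that every count vector $y$ with the same sum as $x$ and with $|y_j-x_j|\le\sqrt{x_j}$ for all $j$ satisfies
$$\mathbb P_q(X_n=y)\ge c\,\beta(x)e^{-4D(x,q)}. \tag{12}$$
Coordinates with $x_j=0$ are unchanged. For $x_j\ge1$, put $\nu=nq_j$ and $t=\log(\nu/x_j)$. Then
$$\phi(y_j,\nu)=\phi(y_j,x_j)+\phi(x_j,\nu)-(y_j-x_j)\,t,\qquad \phi(y_j,x_j)\le\frac{(y_j-x_j)^2}{x_j}\le1 .$$
Also $\phi(x_j,\nu)=x_j(e^t-1-t)\ge x_j\min\{t^2,|t|\}/3$, which implies $\sqrt{x_j}\,|t|\le1+3\phi(x_j,\nu)$. Thus $\phi(y_j,\nu)\le2+4\phi(x_j,\nu)$, and $D(y,q)\le2K+4D(x,q)$. Since $y_j\le2x_j$, (3) gives $\beta(y)\ge c\beta(x)$. This proves (12).

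Let $b=n_{L-1}$, and let $z_1\ge\dots\ge z_k$ be the untracked entries of $x$, where $k=K-L+1\ge2$. Since $z_1\le\bar n$, (3) gives
$$\beta(x)\ge\frac{c\,\beta(s)}{\prod_{j=2}^k\sqrt{z_j+1}}. \tag{13}$$
Choose integers $0\le t_j\le\epsilon\sqrt{z_j}/K$ for $j=2,\dots,k$. Form $y$ by adding $t_j$ to $z_j$ and subtracting $\sum_jt_j$ from $z_1$. Then (12) applies to $y$.

If $b<\epsilon^{-2}$, every $t_j$ is zero. Otherwise $z_2<b-\epsilon\sqrt b$, because the counts $b,z_1,z_2$ do not form a collision. In both cases the untracked entries of $y$ are at most $b$. So $y$ has state $s$ and the same wrong leader as $x$.

The number of choices is at least $\prod_{j=2}^k\epsilon\sqrt{z_j+1}/(2K)$. Combining this with (12) and (13) proves the lemma. ∎

**Proof of Lemma A.5.** We may assume that $\epsilon$ is below a small absolute constant. By a union bound, it suffices to treat one ordered triple of labels. Let $w$ be its total probability, and let $t_n$ be the number of the first $n$ samples that fall in it.

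*Reduction to a planar walk.* A collision requires $t_{2N}\ge\epsilon^{-2}$. If $Nw\le1/\epsilon$, this has probability at most $2\epsilon$ by Markov's inequality. Otherwise put $T=Nw/2$. By Chebyshev's inequality, $T\le t_N\le t_{2N}\le8T$ outside an event of probability at most $5\epsilon$.

Let $Y_t\in\mathbb Z^3$ count the first $t$ samples that fall in the triple. These samples are IID with some law $\alpha$. The process
$$Z_t=(Y_{t,1}-Y_{t,2},\ Y_{t,1}-Y_{t,3})$$
is a planar random walk with some drift $\zeta$. Write $|\cdot|$ for the maximum norm and put $\rho=\epsilon\sqrt{8T}$. Outside the exceptional event, a collision forces $\rho\ge1$ and the event
$$\mathcal H=\{|Z_t|\le\rho\text{ for some }t\in[T,8T]\}.$$
So assume $\rho\ge1$. It remains to bound $\mathbb P(\mathcal H)$.

*Large drift.* Suppose $|\zeta|^2>1/(\epsilon T)$. Then $T|\zeta|\ge2\rho$. On $\mathcal H$, the coordinate with the larger absolute drift deviates from its mean by at least $T|\zeta|/2$ by time $8T$. Kolmogorov's inequality gives $\mathbb P(\mathcal H)\le32/(T|\zeta|^2)\le32\epsilon$.

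*Small drift.* Suppose $|\zeta|^2\le1/(\epsilon T)$. This is at most $8\epsilon$ because $\rho\ge1$. Since $|\alpha_j-1/3|\le|\zeta|$, every $\alpha_j$ is at least $1/4$. Let $R$ be the number of times $t\in[T,9T]$ with $|Z_t|\le4\rho$.

For each such $t$, at most $81\rho^2$ values of $Y_t$ give $|Z_t|\le4\rho$. Their entries are at least $t/3-4\rho\ge T/4$, since $\rho\le\rho^2=8\epsilon^2T$. By (3), each has probability at most $C/T$. Hence $\mathbb E[R]\le C\rho^2$.

Next let $36\rho^2\le t\le\epsilon T$. At least $\rho^2$ count vectors $y$ with sum $t$ have $|y_1-t/3|\le\rho$ and $|y_2-t/3|\le\rho$. Each gives $|Z_t|\le3\rho$. By (3), each also has $\beta(y)\ge c/t$ and
$$D(y,\alpha)\le C\big(\rho^2/t+t|\zeta|^2\big)\le C .$$
Thus $\mathbb P(|Z_t|\le3\rho)\ge c\rho^2/t$. Apply the strong Markov property at the first time witnessing $\mathcal H$. Since $\epsilon T/(36\rho^2)=1/(288\epsilon)$,
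$$\mathbb E[R]\ \ge\ \mathbb P(\mathcal H)\sum_{36\rho^2\le t\le\epsilon T}\frac{c\rho^2}t\ \ge\ c\,\mathbb P(\mathcal H)\,\rho^2\log(1/\epsilon).$$
Comparing the two bounds on $\mathbb E[R]$ gives $\mathbb P(\mathcal H)\le C/\log(1/\epsilon)$. ∎

**Proof of Lemma A.6.** There are two untracked entries $z_1\ge z_2$. With $b=n_{L-1}$, put
$$h=\min\Big\{1,\ \frac{b-z_2+1}{\sqrt{z_2+1}}\Big\}.$$
Move an integer $t$ with $0\le t\le\min\{b-z_2,\sqrt{z_2}\}$ from $z_1$ to $z_2$. This preserves the state and the leader, and there are at least $h\sqrt{z_2+1}$ choices of $t$. The bound on $g_q(s)$ follows from (12) and (13), neither of which used the absence of collisions.

If $h=1$, the bound on $f_r(s)$ is Lemma A.1. Otherwise $b-z_2<\sqrt{z_2+1}-1\le z_2/2$. Condition on the tracked counts for one choice of $I$ in the proof of Lemma A.1. State $s$ additionally requires both untracked counts to be at most $b$.

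At most $2b-\bar n+1\le2(b-z_2)+1$ pairs meet this requirement. Both entries of such a pair are at least $\bar n-b\ge z_2/2$. By (3), each pair has conditional probability at most $C/\sqrt{z_2+1}$. Every term in the proof of Lemma A.1 therefore acquires a factor of at most $Ch$. ∎
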